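# Deterministic Causal Rounding on Regular Planar Grids: The Optimal Worst-Case Order for Poisson Control Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-dimensional Sum-Up Rounding (SUR) visits the cells of a grid in a prescribed order and fixes the binary control on each cell without looking at later cells. We determine how accurate deterministic rules with this causality property can be. We treat the Poisson equation on the unit square with constant modes and take the worst case over cellwise constant relaxed controls. On every sufficiently fine shape-regular grid with $N$ cells, and in every ordering, each such rule has an $L^1$ state error of at least $cN^{-3/4}/\log N$. On uniform dyadic grids of mesh size $h$, a linear-time variant of SUR along the rows has an $L^2$ state error of $O(h^{3/2})=O(N^{-3/4})$. The optimal exponent is therefore $3/2$, whereas SUR cannot exceed the exponent $1$. For the row-wise and the Hilbert ordering, the lower bound holds without the logarithm. If all components of the relaxed control are at least $\varepsilon$, the optimal error along the rows has the exact order $h^2\min\{h^{-1/2},\varepsilon^{-1/3}\}$ for small $h$ and $\varepsilon$. No other ordering gains more than a power of a logarithm.

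**Key words.** Mixed-Integer PDE-Constrained Optimization, Sum-Up Rounding, Error Diffusion, Lower Bounds

**AMS subject classifications.** 49M20, 90C11, 41A25, 68W27, 52A20

## 1. Introduction

Let $\Omega=(0,1)^2$, let $M\ge2$, and let $f=(f_1,\dots,f_M)\in\mathbb R^M$ with $f_1<\dots<f_M$. A *relaxed control* is a measurable function $\alpha:\Omega\to[0,1]^M$ whose components sum to one. It is *binary* if its values are coordinate unit vectors. Its state $x(\alpha)\in H_0^1(\Omega)$ solves $-\Delta x=f\cdot\alpha$. A common approach to the problem

$$\text{(BC)}\qquad \inf\{J(x(\omega)):\omega\text{ is a binary control}\}$$

is to solve

$$\text{(RC)}\qquad \min\{J(x(\alpha)):\alpha\text{ is a relaxed control}\}$$

on a grid and to round the solution.

Manns and Kirches [14] round with SUR, an algorithm designed for controls that depend on time [15]. They replace time by an ordering of the grid cells, for example along a Hilbert curve, and prove that the state error tends to zero on *order conserving domain dissections*. In their experiments on the present equation, the $L^2$ state error decays roughly like $h^2$ [14, Tables 1 and 2]. They also note that each decision of SUR uses only the current cell and its predecessors [14, Section 6.3]. An elliptic problem does not impose this causality, but it is what allows rounding in one sweep. We ask how much accuracy can be guaranteed if causality is kept, while the grid, the ordering and the decision rule may all be changed.

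Convergence rates for this type of rounding have been proved for two problem classes by Kirches, Manns and Ulbrich [10]. The closest work on causal schemes of higher order concerns $\Sigma\Delta$ quantization [6, 8] and error diffusion [7, 17]. Krahmer and Veselovska [12] obtain planar second-order schemes from convex combinations of Güntürk's one-dimensional filters [8], and Krahmer and Lupoli [11] treat the torus. The stability guarantees of these schemes require the input to keep a distance $\varepsilon$ from its bounds, and the error constant of the filters grows like $1/\varepsilon$. Joy, Krahmer and Lupoli [9] relax the stability condition for smooth one-dimensional signals. Relaxed optimal controls, however, commonly touch their bounds. Shrinking the input first leads to an estimate of the form $\varepsilon+h^2/\varepsilon$, which is never better than order one.

Lower bounds such as those of Krahmer and Ward [13] apply to all quantizers, so they do not detect causality. Spencer's bound for online vector balancing [16] does use causality, but it needs an adversary who chooses the vectors. In our problem the vectors are determined by the grid, and the rule knows them in advance. We are not aware of an earlier lower bound that separates causal from non-causal rounding on planar grids.

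**Contribution.** All results concern deterministic rules and the worst case over cellwise constant relaxed controls.

- No causal rule has a state error below $cN^{-3/4}/\log(2N)$ on a regular grid with $N$ cells of diameter at most $1/8$, whatever its ordering, memory and running time (Theorem 4.1).
- On uniform dyadic grids, a row-wise rule that passes its deviation to two later cells attains $O(h^{3/2})$ (Theorem 5.3). For the row-wise and the Hilbert ordering, the lower bound is $ch^{3/2}$ (Theorem 4.2).
- For inputs with a small margin $\varepsilon$, the same two theorems give the sharp law $h^2\min\{h^{-1/2},\varepsilon^{-1/3}\}$ along the rows. It is sharp up to a power of a logarithm among all orderings.
- The exponent $3/2$ is also attained, up to a logarithm, on a suitable order conserving domain dissection (Theorem 5.4).

The main step is the lower bound. It turns a causal rule into an increasing sequence of convex functions with prescribed kinks, and then shows that moving the kinks uses up a bounded supply of Dirichlet energy.

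**Structure of the remainder.** Section 2 defines causal rules and records two benchmarks. Section 3 analyzes a balancing game in $\mathbb R^3$, from which Section 4 derives the lower bounds. Section 5 constructs the matching rules. Section 6 returns to (BC) and (RC), and Section 7 lists what remains open.

**Notation.** We write $|\cdot|$ for the Euclidean norm, the area of a planar set and the cardinality of a finite set. The positive constants $c$ and $C$ may change from line to line. They depend only on $f$, including $M$, and on the regularity constant $\kappa$ where it occurs. Partitions are understood up to null sets. References to statements in [14] follow the numbering of the preprint.

## 2. What is a causal rounding rule?

**Definition 2.1 (Rounding grids).** A *rounding grid* is an ordered partition $(S_1,\dots,S_N)$ of $\Omega$ into Borel sets of positive area. It is *$\kappa$-regular* if each $S_t$ lies in a disc of area at most $|S_t|/\kappa$.

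A *uniform grid* consists of the $N=h^{-2}$ dyadic squares of side $h$, where $1/h$ is a power of two. Its *row-wise ordering* lists the rows from bottom to top and each row from left to right. In a *quadtree ordering*, the cells of every dyadic square are consecutive.

Regularity is the fourth condition of [14, Definition 4.3]. The Hilbert ordering is a quadtree ordering. We write $\alpha^t$ for the value of a cellwise constant control on $S_t$.

**Definition 2.2 (Causal rule).** A *causal rule* $\mathcal R$ on a rounding grid maps cellwise constant relaxed controls $\alpha$ to cellwise constant binary controls $\omega$, such that $\omega^t$ is a function of $\alpha^1,\dots,\alpha^t$. For $p\in\{1,2\}$ and a *margin* $0\le\varepsilon\le1/M$, its worst-case state error is

$$E_p(\mathcal R,\varepsilon):=\sup\big\{\|x(\alpha)-x(\mathcal R\alpha)\|_{L^p(\Omega)}:\ \alpha\text{ cellwise constant},\ \alpha_i\ge\varepsilon\text{ for all }i\big\}.$$

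The rule may depend arbitrarily on the ordered grid, on $f$ and on $\varepsilon$. Since $E_1\le E_2$, we prove lower bounds for $E_1$ and upper bounds for $E_2$. SUR is the causal rule that activates, on $S_t$, a largest component of

$$|S_t|\alpha^t+\sum_{s<t}|S_s|(\alpha^s-\omega^s).$$

We use two standard ways of testing the state equation. Let $x=x(\alpha)$ and $y=x(\omega)$.

For lower bounds, fix $\chi\in C_c^\infty((-\frac12,\frac12)^2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]^2$. Put $G(z):=\chi(z)(1,z)\in\mathbb R^3$. For a dyadic square $Q\subset\Omega$ with center $c_Q$ and side $H$, let $G_Q(s):=G((s-c_Q)/H)$. Integration by parts gives

$$\Big|\int_\Omega f\cdot(\alpha-\omega)\,G_Q\Big|\le CH^{-2}\|x-y\|_{L^1(Q)}.\tag{2.1}$$

For upper bounds, let $g\in H^1_0(\Omega)$ solve $-\Delta g=x-y$. Its sine series extends $g$ to a function on $\mathbb R^2$ that is odd and $2$-periodic in each variable. With $\|g\|_*:=\|g\|_{H^2((0,2)^2)}$, we have

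$$\|x-y\|_{L^2}^2=\int_\Omega f\cdot(\alpha-\omega)\,g,\qquad \|g\|_*\le C\|x-y\|_{L^2}.\tag{2.2}$$

The following benchmarks serve for comparison only. The second is a routine application of the iterated rounding argument of Beck and Fiala [5] and Bárány and Grinberg [4].

**Proposition 2.3.** *Consider a uniform grid with $h\le1/4$.*

1. *In every ordering, $E_1(\mathrm{SUR},0)\ge ch$.*
2. *For every cellwise constant relaxed control $\alpha$, some cellwise constant binary control $\omega$ satisfies $\|x(\alpha)-x(\omega)\|_{L^2}\le Ch^2\log(1/h)$.*

*Proof.* 1. Let $d_0=0$ and prescribe any $d_1,\dots,d_N\in\{\pm\frac14\}$. Choose $\alpha_1^t\in[0,1)$ congruent to $d_t-d_{t-1}$ modulo one, and set $\alpha_2^t=1-\alpha_1^t$. Then $d_{t-1}+\alpha_1^t\in\{d_t,d_t+1\}$. By induction, SUR uses only the first two modes and produces $\alpha_1^t-\omega_1^t=d_t-d_{t-1}$. Let $v_t$ be the mean of $G_\Omega$ on $S_t$, and let $v_{N+1}=0$. Then

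$$\int_\Omega f\cdot(\alpha-\omega)\,G_\Omega=(f_1-f_2)h^2\sum_{t=1}^N d_t(v_t-v_{t+1}).$$

For the $N/4$ cells in $[\frac14,\frac34]^2$, we have $v_t=(1,z)$, where $c_\Omega+z$ is the center of $S_t$. Moreover, $v_{t+1}$ is zero or equals $m(1,z')$ with $0<m\le1$, $|z'|\le1$ and $|z-z'|\ge h/2$. Distinguishing whether $1-m\ge h/4$ shows that $|v_t-v_{t+1}|\ge h/4$. Hence, in one of the three coordinates, the absolute differences sum to at least $Nh/48$. Choose the signs of the $d_t$ accordingly and apply (2.1).

2\. For each cell, fix an interval $[f_i,f_{i+1}]$ containing $f\cdot\alpha$. We move the values within these intervals and call a cell open while its value is not an endpoint. Process the dyadic squares $Q$ by increasing side $H=2h,\dots,1$. While $Q$ has more than three open cells, move their values in a direction that preserves the integrals of affine functions, until one cell closes.

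Each $Q$ starts with at most twelve open cells. By the Bramble–Hilbert lemma, the change on $Q$ contributes at most $Ch^2H\|D^2g\|_{L^2(Q)}$ to the integral in (2.2). Each level therefore contributes at most $Ch^2\|g\|_*$. So does rounding the last three open cells. ∎

## 3. A balancing game for three moments

The obstruction to causal rounding already appears when one tries to control the mass and the two first moments of the deviation. This section isolates that problem. Subsection 3.1 associates convex bodies with a strategy, Subsection 3.2 proves an inequality for their support functions, and Subsection 3.3 bounds the value of the game.

**Definition 3.1 (Rounding game).** Let $v_1,\dots,v_N\in\mathbb R^3$ be given. At step $t$, an input $r_t\in[f_1,f_M]$ is revealed. A *strategy* answers with $q_t=q_t(r_1,\dots,r_t)\in\{f_1,\dots,f_M\}$. The deviations and the *value* of the game are

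$$e_t:=\sum_{s\le t}(r_s-q_s)v_s,\qquad W:=\inf_{\text{strategies}}\ \sup_{r_1,\dots,r_N}|e_N|.$$

### 3.1. Nested convex bodies

Convex sets are a classical tool for balancing games [3] and error diffusion [1]. We need a version that depends on time. Put $\Gamma:=f_2-f_1$.

**Lemma 3.2.** *Suppose that a strategy guarantees $|e_N|\le K$. Then there are nonempty compact convex sets $D_t\subset\mathbb R^3$ such that the Minkowski sums $B_t:=D_t+[0,\Gamma]v_t$ satisfy*

$$\{0\}\subset B_1\subset\dots\subset B_N\subset\{e:|e|\le K\}.$$

*Proof.* Let $Z_t$ be the closed convex hull of all deviations $e_t$ that the strategy can produce, with $Z_0=\{0\}$. Define

$$D_t:=\{e:e+[0,\Gamma]v_t\subset Z_t\}.$$

This set is compact and convex, and $B_t\subset Z_t$. It remains to prove $Z_{t-1}\subset B_t$.

Fix $r_1,\dots,r_{t-1}$ and write $q(r)$ for the answer to $r_t=r$. Let $a$ and $b$ be the infimum and supremum of $r-q(r)$ over $[f_1,f_M]$. The inputs $f_1$ and $f_M$ show that $a\le0\le b$.

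We claim that $b-a\ge\Gamma$. Otherwise there is an input $r$ with $f_1+b<r<f_2+a$. It satisfies $r-f_1>b$ and $r-f_i<a$ for all $i\ge2$, which leaves no possible answer.

Hence $[a,b]$ contains an interval $[a',a'+\Gamma]$ that contains zero. Since $e_{t-1}+[a,b]v_t\subset Z_t$, we have $e_{t-1}+a'v_t\in D_t$, and thus $e_{t-1}\in B_t$. As $B_t$ is closed and convex, it contains $Z_{t-1}$. ∎

### 3.2. The cost of moving a kink

From now on, suppose that $n\ge1$ steps $t_0<\dots<t_{n-1}$ are *marked*, and that

$$v_{t_j}=m_j(1,z_j),\qquad m_j\ge m>0,\qquad z_j\in\mathbb R^2,\quad |z_j|\le1.\tag{3.1}$$

The other vectors are arbitrary. For a unit vector $\theta\in\mathbb R^2$, a width $0<\delta\le1$ and a set $P\subset\{0,\dots,n-1\}$, define

$$\psi(\xi):=(1-|\xi|/\delta)_+,\qquad \psi_j(\xi):=\psi(\xi-\theta\cdot z_j),\qquad \Psi_P:=\sum_{j\in P}\psi_j.$$

Let $\mathcal D_k$ be the partition of $\{0,\dots,n-1\}$ induced by the intervals $[l2^k,(l+1)2^k)$, $l\ge0$. Put $k_*:=\lceil\log_2n\rceil$. In this section, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$.

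**Lemma 3.3.** *If a strategy guarantees $|e_N|\le K$, then for all such $\theta$ and $\delta$,*

$$\Gamma mn\le9K\sum_{k=0}^{k_*}\Big(\sum_{P\in\mathcal D_k}\|\Psi_P'\|^2\Big)^{1/2}.\tag{3.2}$$

*Proof.* We first construct convex functions with kinks. Take $B_t$ from Lemma 3.2, set $B_0=\{0\}$, and define

$$u_t(\xi):=\max_{b\in B_t}b\cdot(\xi,-\theta),\qquad U_t(\xi):=\max\{u_t(\xi),\,3K(|\xi|-2)\}.$$

We have $0\le u_t(\xi)\le K(1+|\xi|)$. The functions $U_t$ are convex, $3K$-Lipschitz and nondecreasing in $t$. They coincide with each other outside $(-4,4)$, and $U_t=u_t$ on $[-2,2]$.

Support functions add under Minkowski sums. At a marked step, $u_{t_j}$ is therefore the sum of a convex function and $\Gamma m_j(\xi-\theta\cdot z_j)_+$. Thus the nonnegative measure $U_{t_j}''$ has an atom of mass at least $\Gamma m$ at $\theta\cdot z_j$. Put $Y_j:=U_0'-U_{t_j}'$. Since $\psi_j$ is supported in $[-2,2]$, where $U_0$ vanishes,

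$$\Gamma m\le\int\psi_j\,\mathrm dU_{t_j}''=\langle Y_j,\psi_j'\rangle.\tag{3.3}$$

Next, we bound how much the derivatives can change. Let

$$I_t:=\int_{-4}^4|U_t'|^2\in[0,72K^2].$$

For $s\le t$, the function $d:=U_t-U_s$ is nonnegative, Lipschitz and supported in $[-4,4]$. Hence

$$I_s-I_t=\|d'\|^2-2\int U_t'd'=\|d'\|^2+2\int d\,\mathrm dU_t''\ \ge\ \|U_t'-U_s'\|^2.\tag{3.4}$$

In particular, $I_t$ is nonincreasing. Over any family of non-overlapping time intervals $[s,t]$, the quantities $\|U_t'-U_s'\|^2$ thus sum to at most $72K^2\le(9K)^2$.

Finally, we combine (3.3) and (3.4) by the dyadic decomposition familiar from the Rademacher–Menshov inequality. Deleting the binary ones of $j$, starting with the lowest, gives

$$Y_j=Y_0+\sum_{(k,a)}(Y_a-Y_{a-2^k}).$$

Here the sum runs over the pairs for which $a$ is an odd multiple of $2^k$ and $a\le j<a+2^k$. Let $P(k,a)\in\mathcal D_k$ be the set that starts at $a$. Summing (3.3) over $j$ yields

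$$\Gamma mn\le\langle Y_0,\Psi_{\{0,\dots,n-1\}}'\rangle+\sum_{k<k_*}\ \sum_{\substack{0<a<n\\ a/2^k\text{ odd}}}\langle Y_a-Y_{a-2^k},\Psi_{P(k,a)}'\rangle.$$

For fixed $k$, the time intervals $[t_{a-2^k},t_a]$ do not overlap. By the Cauchy–Schwarz inequality and (3.4), the inner sum is at most the $k$-th term on the right of (3.2). Since $\|Y_0\|\le9K$, the first term is at most the term with $k=k_*$. ∎

### 3.3. The value of the game

It remains to choose $\theta$ so that the functions $\Psi_P$ are not too rough. For arbitrary orderings we average over $\theta$. This uses a discrete form of the classical smoothing property of the Radon transform.

**Proposition 3.4.** *Assume (3.1) and let $0<\delta_0\le1$.*

1. *If $|z_i-z_j|\ge\delta_0$ for all $i\ne j$, then $W\ge cm\sqrt{n\delta_0}/\log(2n)$.*
2. *Suppose that $n$ is a power of two and that the $z_j$ are distinct points of a translate of $\delta_0\mathbb Z^2$. Suppose also that, for all $k\le k_*$, each $P\in\mathcal D_k$ indexes a disjoint union of at most two axis-parallel rectangular arrays of lattice points. Then $W\ge cm\sqrt{n\delta_0}$.*

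*Proof.* Let a strategy guarantee $|e_N|\le K$.

1\. Take $\delta=\delta_0$ and let $\theta$ be uniformly distributed on the unit circle. The function

$$R(p):=\int\psi'(\xi)\psi'(\xi-p)\,\mathrm d\xi$$

is supported in $[-2\delta,2\delta]$, is bounded by $2/\delta$, and has integral zero.

For $z\neq0$, the variable $\theta\cdot z$ has the density $\pi^{-1}(|z|^2-p^2)^{-1/2}$ on $(-|z|,|z|)$. If $|z|\ge4\delta$, this density differs from the constant $(\pi|z|)^{-1}$ by at most $C\delta^2|z|^{-3}$ on the support of $R$. Therefore

$$|\mathbb E\,R(\theta\cdot z)|\le C\delta^2|z|^{-3}.$$

For $\delta\le|z|<4\delta$, the same estimate follows from $|R|\le2/\delta$. By separation, at most $C4^l$ of the points lie within distance $2^{l+1}\delta$ of a given one. We obtain

$$\mathbb E\|\Psi_P'\|^2=\sum_{i,j\in P}\mathbb E\,R(\theta\cdot(z_i-z_j))\le|P|\Big(\frac2\delta+C\sum_{l\ge0}4^l\frac{\delta^2}{(2^l\delta)^3}\Big)\le\frac{C|P|}{\delta}.$$

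Taking expectations in (3.2) and using Jensen's inequality gives $\Gamma mn\le CK(k_*+1)\sqrt{n/\delta}$. This proves the first claim.

2\. Take $\theta=(1,1)/\sqrt2$ and $\delta=\delta_0/\sqrt2$. The projections $\theta\cdot z_j$ lie in a translate of $\delta\mathbb Z$. Thus $\Psi_P$ is the piecewise linear interpolant of the numbers of points on the antidiagonals.

For an $a\times b$ array, these numbers rise from zero to $\min\{a,b\}$ in unit steps, stay constant, and fall back in unit steps. The squared norm of the derivative is $2\min\{a,b\}/\delta\le2\sqrt{ab}/\delta$. Consequently, $\|\Psi_P'\|^2\le8\cdot2^{k/2}/\delta$ for each of the $n2^{-k}$ sets $P\in\mathcal D_k$. Now (3.2) gives

$$\Gamma mn\le9K\sqrt{8n/\delta}\ \sum_{k\ge0}2^{-k/4},$$

which proves the second claim. ∎

We will also play many games at once, so that the answers in one game may depend on the inputs of the others. The usual backward induction covers this case.

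**Lemma 3.5.** *If $W'<W$, the inputs $r_t$ can be chosen as functions of $q_1,\dots,q_{t-1}$ so that $|e_N|>W'$ for every sequence of answers.*

*Proof.* Define $V_N(e):=|e|$ and $V_{t-1}(e):=\sup_r\min_qV_t(e+(r-q)v_t)$. Always answering with a minimizing $q$ guarantees $|e_N|\le V_0(0)$. Hence $V_0(0)\ge W>W'$. Whenever $V_{t-1}(e_{t-1})>W'$, some input $r_t$ ensures $V_t(e_t)>W'$ for all answers. ∎

## 4. Lower bounds for the state error

For $r\in[f_1,f_M]$, let $\beta(r)$ be the convex combination of the first and last coordinate unit vectors with $f\cdot\beta(r)=r$. Feeding $\alpha^t=\beta(r_t)$ to a causal rule and setting $q_t=f\cdot\omega^t$ defines a strategy in the rounding game.

### 4.1. Arbitrary regular grids

**Theorem 4.1.** *Consider a $\kappa$-regular rounding grid with $N$ cells of diameter at most $1/8$, in any ordering. Every causal rule $\mathcal R$ on this grid satisfies*

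$$E_1(\mathcal R,0)\ge\frac{c\,N^{-3/4}}{\log(2N)}.$$

*Proof.* Consider the game with $v_t:=\int_{S_t}G_\Omega$. By (2.1), $E_1(\mathcal R,0)\ge cW$. To apply Proposition 3.4, we look for many cells of comparable size.

The cells that meet $c_\Omega+[-\frac18,\frac18]^2$ have total area at least $1/16$ and lie in $c_\Omega+[-\frac14,\frac14]^2$. For each of them, $v_t=|S_t|(1,z)$, where $c_\Omega+z$ is its barycenter. Those of area below $1/(32N)$ have total area below $1/32$. Sort the others into the classes

$$a_k\le|S_t|<2a_k,\qquad a_k:=\frac{2^k}{32N},\quad k\ge0.$$

Since $\sum_{k\ge0}2^{-k-6}=1/32$, some class $k$ has total area at least $2^{-k-6}$. It contains at least $2^{-k-7}/a_k$ cells.

By regularity, each cell of this class lies within distance $C\sqrt{a_k}$ of its barycenter. The cells are disjoint and have area at least $a_k$, so a disc of radius $\sqrt{a_k}$ contains the barycenters of at most $C$ of them. A greedy selection gives $n\ge c2^{-k}/a_k$ cells whose barycenters are $\sqrt{a_k}$-separated.

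Mark these cells. Proposition 3.4 with $m=a_k$ and $\delta_0=\sqrt{a_k}$ yields

$$W\ge\frac{c\,2^{-k/2}a_k^{3/4}}{\log(2N)}\ge\frac{c\,2^{k/4}N^{-3/4}}{\log(2N)}.\qquad∎$$

Regularity cannot be omitted. Cut $\Omega$ into sixteen vertical strips, cut each strip into $N/16$ equal horizontal slices, and order the cells strip by strip from bottom to top. The deviation of SUR then has a vertical antiderivative of size $O(1/N)$, so its state error is $O(1/N)$.

### 4.2. Uniform grids and relaxed controls with a margin

Lemma 3.2 uses inputs on the boundary of the admissible range. We now show that the obstruction persists away from that boundary. Define

$$\varrho:=\min\{h^{-1/2},\varepsilon^{-1/3}\},$$

with $\varrho=h^{-1/2}$ if $\varepsilon=0$.

**Theorem 4.2.** *There is $\varrho_0$, depending only on $f$, such that the following holds for every causal rule $\mathcal R$ on a uniform grid whenever $\varrho\ge\varrho_0$.*

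1. *In the row-wise ordering and in every quadtree ordering, $E_1(\mathcal R,\varepsilon)\ge ch^2\varrho$.*
2. *In every ordering, $E_1(\mathcal R,\varepsilon)\ge ch^2\varrho\,(\log\varrho)^{-4/3}$.*

*Proof.* Put $\Lambda:=1$ in the first case and $\Lambda:=\log\varrho$ in the second. We take $\varrho_0$ large enough that $\Lambda\ge1$ and $M\varepsilon\le1$. Let $\ell$ be a power of two with $4\le\ell\le\varrho^2$, to be fixed below. Since $\varrho^2\le1/h$, we can partition $\Omega$ into dyadic squares $Q$ of side $H=\ell h$.

Associate a game with each $Q$. Its steps are the cells of $Q$ in the induced order, and its vectors are the cell means of $G_Q$. Mark the $n=\ell^2/16$ cells of the dyadic square $c_Q+(0,H/4)^2$. Their vectors have the form $(1,z_j)$, where the $z_j$ form a square array with spacing $\delta_0=1/\ell$.

In the row-wise ordering, each $P\in\mathcal D_k$ is part of a row of this array or a group of consecutive full rows. In a quadtree ordering, it is a dyadic subsquare or a union of two. So part 2 of Proposition 3.4 applies in the first case. Part 1 applies in the second case, with $\log(2n)\le4\log\varrho$. In both cases, the value $W_Q$ of the game satisfies

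$$W_Q>c_0\sqrt\ell/\Lambda$$

for a constant $c_0>0$ that depends only on $f$.

We construct $\alpha$ along the ordering of the whole grid. On a cell $S_t\subset Q$, let $r_t$ be the next input that Lemma 3.5 prescribes for the game of $Q$. Set

$$\alpha^t:=(1-M\varepsilon)\beta(r_t)+\varepsilon(1,\dots,1).$$

By causality, $\omega^t$ is now determined, and we return $q_t=f\cdot\omega^t$ to that game. The completed control has margin $\varepsilon$, and $\omega=\mathcal R\alpha$.

We have $|f\cdot\alpha^t-r_t|\le M(f_M-f_1)\varepsilon$ and $|G|\le2$. Thus, for all $Q$ simultaneously,

$$h^{-2}\Big|\int_\Omega f\cdot(\alpha-\omega)\,G_Q\Big|\ge\frac{c_0\sqrt\ell}{\Lambda}-2M(f_M-f_1)\,\varepsilon\ell^2.\tag{4.1}$$

Fix $c_1\in(0,1]$ with $2M(f_M-f_1)c_1^{3/2}\le c_0/2$. Let $\ell$ be the largest power of two not exceeding $c_1\varrho^2\Lambda^{-2/3}$. For sufficiently large $\varrho_0$, we have $4\le\ell\le\varrho^2$ as required. Since $\varepsilon\le\varrho^{-3}$, we also have $\varepsilon\ell^{3/2}\le c_1^{3/2}/\Lambda$. The right-hand side of (4.1) is therefore at least $c_0\sqrt\ell/(2\Lambda)\ge c\varrho\Lambda^{-4/3}$.

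By (2.1),

$$\|x(\alpha)-x(\omega)\|_{L^1(Q)}\ge cH^2h^2\varrho\Lambda^{-4/3}.$$

Summing over the $H^{-2}$ squares proves both claims. ∎

## 5. Causal rules of optimal order

SUR passes its whole deviation to the next cell. The deviation thus moves by at least $h$ per cell, which causes the error of order one. We cancel most of this displacement by sending a small fraction far to the left in the next row. The recursion is the usual one of error diffusion [7], and the use of a small weight with a long offset goes back to Güntürk [8]. In the plane, the horizontal displacement can be cancelled with a positive weight, so this cancellation needs no margin.

### 5.1. SUR with a filter

Index the cells of a uniform grid by $a=(\text{column},\text{row})\in\{1,\dots,1/h\}^2$.

**Definition 5.1 (Filtered SUR).** A *filter* is a finitely supported family of real numbers $p_k$ with $\sum_kp_k=1$. Its offsets $k\in\mathbb Z^2$ satisfy $k_2>0$, or $k_2=0$ and $k_1>0$. Set $\Phi^a=0$ outside the grid. In the row-wise ordering, compute

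$$\gamma^a:=\alpha^a+\sum_kp_k\Phi^{a-k},$$

let $\omega^a$ be the unit vector of the first largest component of $\gamma^a$, and set $\Phi^a:=\gamma^a-\omega^a$.

This rule is causal. For a bounded number of offsets, it takes $O(MN)$ arithmetic operations.

**Lemma 5.2.** *Let $\eta:=\sum_k\max\{-p_k,0\}$. If $\varepsilon\ge(M-1)\eta$, filtered SUR satisfies*

$$E_2(\mathcal R,\varepsilon)\le C\Big(h\Big|\sum_kp_kk\Big|+h^2\sum_k|p_k||k|^2\Big).$$

*Proof.* We first bound the deviations. Put $\mu:=1-1/M$. We claim that the components of each $\Phi^a$ sum to zero and are at least $-\mu$. They are then also at most $(M-1)\mu$.

Assume the claim for all earlier cells. Then the components of $\gamma^a$ sum to one, and

$$\gamma_i^a\ge(M-1)\eta-(1+\eta)\mu-\eta(M-1)\mu=-\mu.$$

A largest component is at least $1/M$, so it remains at least $-\mu$ after one is subtracted. This proves the claim.

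Let $\varphi$ be the function with value $f\cdot\Phi^a$ on cell $a$ and value zero outside $\Omega$. Then $|\varphi|\le C$, and $f\cdot(\alpha-\omega)=\varphi-\sum_kp_k\varphi(\cdot-hk)$ on $\Omega$. For the extended function $g$ from (2.2), a change of variables gives

$$\Big|\int_\Omega f\cdot(\alpha-\omega)g\Big|\le C\Big\|g-\sum_kp_kg(\cdot+hk)\Big\|_{L^1(\Omega)}+C\sum_k|p_k|\,\|g\|_{L^1((\Omega+hk)\setminus\Omega)}.\tag{5.1}$$

Taylor's formula with integral remainder and periodicity yield

$$\Big\|g-\sum_kp_kg(\cdot+hk)\Big\|_{L^1(\Omega)}\le C\Big(h\Big|\sum_kp_kk\Big|+h^2\sum_k|p_k||k|^2\Big)\|g\|_*.\tag{5.2}$$

Let $T$ be an axis-parallel rectangle of length at most two and of any width $d$. The trace theorem, applied to $\nabla g$ on the segments in the length direction, gives

$$\|\nabla g\|_{L^1(T)}\le Cd\|g\|_*.\tag{5.3}$$

If $g$ vanishes on one of these segments, it follows that $\|g\|_{L^1(T)}\le Cd^2\|g\|_*$. The function $g$ vanishes on the four lines through the sides of $\Omega$. Hence $(\Omega+hk)\setminus\Omega$ is covered by two such rectangles of width $h|k|$. The last sum in (5.1) is thus at most $Ch^2\sum_k|p_k||k|^2\|g\|_*$, and (2.2) finishes the proof. ∎

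**Theorem 5.3.** *On every uniform grid and for every $0\le\varepsilon\le1/M$, filtered SUR with a suitable filter with at most three offsets satisfies*

$$E_2(\mathcal R,\varepsilon)\le Ch^2\min\{h^{-1/2},\varepsilon^{-1/3}\}.$$

*Proof.* For an integer $w\ge1$, consider first

$$p_{(1,0)}=\frac{w}{w+1},\qquad p_{(-w,1)}=\frac1{w+1}.\tag{5.4}$$

Here $\eta=0$, $\sum_kp_kk=(0,1/(w+1))$ and $\sum_k|p_k||k|^2\le w+1$. Lemma 5.2 gives the bound $C(h/w+h^2w)$ without any margin. For $w=\lceil h^{-1/2}\rceil$, this is at most $Ch^{3/2}$.

If $\varepsilon>0$, we may instead take $w=\lceil((M-1)/\varepsilon)^{1/3}\rceil$ and

$$p_{(1,0)}=w^3\eta,\qquad p_{(-w,1)}=w^2\eta,\qquad p_{(0,w^2)}=-\eta,\qquad \eta=\frac1{w^3+w^2-1}.$$

The weights sum to one, and $(M-1)\eta\le(M-1)w^{-3}\le\varepsilon$. Moreover,

$$\sum_kp_kk=0,\qquad \sum_k|p_k||k|^2=\eta(2w^4+w^3+w^2)\le4w.$$

Lemma 5.2 gives the bound $Ch^2\varepsilon^{-1/3}$. Choose the better of the two filters. ∎

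For a relaxed control that is not cellwise constant, one can round its cell averages $\bar\alpha$. By (2.2) and the Poincaré inequality on the cells, this adds at most $Ch\|\alpha-\bar\alpha\|_{L^2}$ to the state error.

### 5.2. Order conserving domain dissections

An order conserving domain dissection [14, Definition 4.3] is a sequence of uniformly regular grids whose largest cell area tends to zero, and in which every cell is a union of at least two consecutive cells of the next grid. Row-wise orderings lack the last property. We can restore it at the cost of a logarithm.

**Theorem 5.4.** *There is an order conserving domain dissection, consisting of uniform grids with mesh sizes $h_n\to0$, on which linear-time causal rules $\mathcal R_n$ satisfy*

$$E_2(\mathcal R_n,0)\le Ch_n^{3/2}\log(1/h_n),\qquad n\ge1.$$

*Proof.* Start from $h_0=1$. Given the ordered grid of mesh size $H=h_{n-1}$, choose a dyadic $h=h_n$ so small that

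$$H^{-2}\le\log(1/h)\qquad\text{and}\qquad w:=\lceil h^{-1/2}\rceil<\ell:=H/h.$$

Keep the order of the old cells $Q$, and order the $\ell\times\ell$ new cells within each $Q$ row-wise. This defines an order conserving domain dissection.

Run filter (5.4) separately in each $Q$. In local indices, make the following changes.

- A weight aimed at $(i,j+1)$ with $i<1$ is redirected to $(1,j+1)$.
- The weight aimed at $(\ell+1,j)$ is divided equally among $(\ell-w+1,j+1),\dots,(\ell,j+1)$.
- After these changes, all weight aimed at row $\ell+1$ is discarded.

A cell in the first column receives at most $w+1$ weights of size $1/(w+1)$. Any other cell receives $w/(w+1)$ from its left neighbor and at most $1/(w+1)$ from the previous row. All weights are nonnegative, and each cell receives a total of at most one. The induction in Lemma 5.2 therefore still gives $|\varphi|\le C$.

Let $g_a$ be the mean of $g$ on cell $a$, and let $p(a,b)$ be the weight passed from $a$ to $b$. Then

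$$\int_Qf\cdot(\alpha-\omega)g=h^2\sum_a(f\cdot\Phi^a)\Big(g_a-\sum_bp(a,b)g_b\Big).$$

If we replace $p(a,b)$ by the unmodified weights, including those aimed outside $Q$, then (5.2) bounds the right-hand side by $C(h/w+h^2w)\|g\|_*$. It remains to estimate the effect of the changes.

Row $j$ redirects a total weight of at most two. The old and new target of each redirected weight lie in a rectangle $T$ of $(w+1)\times2$ cells, located in rows $j$ and $j+1$ at a vertical edge of $Q$. The means of $g$ on two adjacent cells differ by at most $h^{-1}$ times the integral of $|\nabla g|$ over their union. Hence any two cell means in $T$ differ by at most $2h^{-1}\|\nabla g\|_{L^1(T)}$. Summing over $j$ and applying (5.3) to two vertical strips of width $(w+1)h$ bounds the effect by $Ch^2w\|g\|_*$.

The discarded weights sum to at most $2\ell/w$. Their effect is at most $Ch^2(\ell/w)\|g\|_{L^\infty}\le C(h/w)\|g\|_*$.

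Each of the $H^{-2}$ squares thus contributes at most $Ch^{3/2}\|g\|_*$, and (2.2) proves the claim. ∎

## 6. Consequences for (BC) and (RC)

The preceding results determine the best exponent that causal rounding can guarantee. They also show that the loss occurs at optimal solutions of tracking problems.

**Corollary 6.1.** *Consider a uniform grid with $h\le1/16$.*

1. *With the infimum taken over all orderings and all causal rules,*
$$\frac{c\,h^{3/2}}{\log(1/h)}\le\inf E_2(\mathcal R,0)\le Ch^{3/2}.$$
2. *For every ordering and every causal rule $\mathcal R$, there is a target $y_d$ with the following property. For $J(y)=\frac12\|y-y_d\|_{L^2}^2$, problem (RC) has a cellwise constant minimizer $\alpha$ with value zero, and*
$$J(x(\mathcal R\alpha))\ge\frac{c\,h^3}{\log^2(1/h)}.$$
*In contrast, some binary control $\omega$ on the same grid satisfies $J(x(\omega))\le Ch^4\log^2(1/h)$.*

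*Proof.* The first claim combines Theorems 4.1 and 5.3. For the second, choose $\alpha$ with state error at least $\frac12E_2(\mathcal R,0)$ and set $y_d=x(\alpha)$. Then apply the first claim and Proposition 2.3. ∎

In the second claim, the rule is fixed before the target, as it is in [14, Algorithm 1.1]. For $M=2$, the minimizer $\alpha$ is unique, so choosing a different relaxed solution cannot avoid the loss.

## 7. Conclusion

For the planar model problem of [14], the optimal worst-case exponent of deterministic causal rounding on regular grids is $3/2$. A change to SUR with two nonnegative weights attains it along the rows. No choice of ordering, regular refinement or causal decision rule gives a larger exponent. In particular, the second-order decay seen in the experiments of [14] cannot be guaranteed for all cellwise constant relaxed controls within this class of algorithms. A fixed small margin $\varepsilon$ restores order two, with an optimal constant of order $\varepsilon^{-1/3}$ along the rows.

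Several questions remain open. We do not know whether the logarithms for arbitrary orderings are necessary. Along the Hilbert ordering, we have proved the lower bound $ch^{3/2}$ but no matching upper bound. Our hard inputs depend on the grid and on the rule, so the lower bounds make no statement about a fixed smooth control. They also do not cover rules with look-ahead, or the expected error of randomized rules on inputs fixed in advance, a setting in which randomization is known to help in vector balancing [2]. Finally, we have not determined the optimal causal order in dimension three.
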